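# Detection and Correction of Misappropriation Attacks on Distributed Observers from Local Innovations: Exact Cut Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a node of a stable linear observer network can detect, and when it can correct, the bias caused by misappropriated nodes, using only the signals it already receives. Attack signals are arbitrary, and no part of a misappropriated node is trusted.

Suppose first that the plant is time-invariant, the gains are constant, and every node broadcasts the same linear function $W\hat x_j$ of its estimate. At most $m$ nodes replace their broadcasts by arbitrary signals. For almost all stabilizing gains, a node's $L_2$ error is bounded by its own innovations and the disturbances if and only if a detectability condition holds behind every vertex cut of size at most $m$. The same condition with $2m$ is necessary and sufficient for recovering the state with an $H_\infty$ bound independent of the attack. If $(A,W)$ is detectable, no deterministic scheme tolerates more attackers, whatever its messages.

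Next, changing the gains during an arbitrarily small fraction of time gives exact conditions for any family of attacked sets, even if attackers send different messages to different neighbours. We prove this for time-invariant plants with arbitrary message matrices. We also prove it for bounded time-varying plants with uniformly continuous sensor matrices, when whole estimates are exchanged.

## I. Introduction

The nodes of a distributed observer depend on each other's estimates. An adversary who takes over one node can therefore bias distant ones. Deghat, Ugrinovskii, Shames and Langbort [1] posed the problem of detecting such misappropriation. Ugrinovskii [2] gave a decentralized $H_\infty$ design for time-varying plants, and mitigation was added in [3], [4]. These schemes use a second network of filters, which exchange messages of their own. The filter at the misappropriated node must keep working correctly, and the attack input must belong to a modelled class.

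The idea behind [2] is that the ordinary exchange of estimates contains the information needed to monitor the network. This paper asks how far that idea goes with no second network, no attack model and no trust in misappropriated nodes.

A limit is known. For discrete-time, time-invariant plants, Mitra and Sundaram [5] showed that a node can withstand $m$ Byzantine nodes only if the plant remains detectable from the sensors that still reach it after any $2m$ nodes are deleted. Their algorithm needs a more demanding property, strong robustness; see also [6]. They asked whether their necessary conditions are sufficient [5, Remark 3]. Relaying data along all paths, as in [7], is a natural way to approach the limit, but it requires many additional messages.

We show that the observer network of [2] reaches this limit without additional messages.

- **Constant gains (Theorem 1).** For a time-invariant plant, a common message matrix $W$ and at most $m$ attackers that broadcast, almost every stabilizing choice of gains has the best possible tolerance at every node. The detector is the node's own innovation. When $(A,W)$ is detectable, the condition for correction is that of [5].
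- **Scheduled gains (Theorem 2).** Brief periodic changes of the gains give exact conditions for every family of attacked sets and fully Byzantine attackers. One case covers time-invariant plants with arbitrary message matrices. The other covers bounded time-varying plants with uniformly continuous sensor matrices and whole estimates as messages. It answers the continuous-time counterpart of the question in [5].

The closest precedents for Theorem 1 are the results of Sundaram and Hadjicostis [8] and Pasqualetti, Bicchi and Bullo [9]. They show that generic linear iterations on sufficiently connected graphs expose malicious agents. A static relative is the rubber band characterization of connectivity [10]. Those works concern scalar node values and no external plant. Here the plant may be unstable and partly observed at each node, the messages may be partial, and disturbances persist. Moreover, the gains can act only on innovations, so the network coefficients are not free parameters.

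We use a rank formula of Anderson and Clements [11]. We also use the ideas of signalling through time-varying gains [12], of switched observability [13] and of comparing banks of observers [14]. The forms we need are proved below.

Section II describes the network and the attacks. Section III formulates the problem and derives necessary conditions. Sections IV and V treat constant and scheduled gains, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $'$ denotes transposition. Signals are locally square integrable, and $\|\cdot\|_T$ is the $L_2[0,T]$ norm. Transfer matrices act with zero initial conditions. The letter $c$ denotes constants independent of $T$, the initial states, the disturbances and the attack. *Generic* means outside the zero set of some nonzero polynomial.

## II. Misappropriation Attacks on Distributed Observers

The plant and the measurements are
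$$
\dot x=A(t)x+w,\quad x(0)=x_0\in\mathbf R^n,\qquad y_j=C_j(t)x+v_j, \tag{1}
$$
where $j\in\mathbf V=\{1,\dots,N\}$ and $A$, $C_j$ are bounded and measurable. Node $j$ receives messages $c_{jk}$ from its neighbours $k\in\mathbf N_j$ and runs the observer
$$
\dot{\hat x}_j=A\hat x_j+L_j\zeta_j+\sum_{k\in\mathbf N_j}K_{jk}\zeta_{jk},\qquad \hat x_j(0)=\xi_j. \tag{2}
$$
Its innovations are
$$
\zeta_j=y_j-C_j\hat x_j,\qquad \zeta_{jk}=c_{jk}-W_{jk}\hat x_j,
$$
with constant matrices $W_{jk}\ne0$.

We stack the innovations of node $j$ into $\bar\zeta_j$, its inputs $y_j,c_{jk}$ into $\bar y_j$, and its gains into $G_j$. Thus
$$
\dot{\hat x}_j=A\hat x_j+G_j\bar\zeta_j=A_j\hat x_j+G_j\bar y_j,\qquad A_j=A-L_jC_j-\sum_kK_{jk}W_{jk}.
$$
The *data* of node $j$ are $\xi_j$ and $\bar y_j$.

An *attack on* $M\subset\mathbf V$ is described by
$$
c_{jk}=W_{jk}\hat x_k+a_{jk}+v_{jk},\qquad a_{jk}=0\ \text{ for }k\notin M. \tag{3}
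$$
For $k\in M$ the signals $a_{jk}$ are arbitrary, and $\hat x_k$ is only a bookkeeping variable defined by (2). Every behaviour of the nodes in $M$ can be written in this way. An attack on a subset of $M$, including the empty set, is an attack on $M$.

When all $W_{jk}=W$, we speak of a *broadcast attack* if $a_{jk}=a_k$ does not depend on $j$. The attack in [1], [2] adds a term $F_kf_k$ to (2). It is the broadcast attack
$$
a_k=W\delta_k,\qquad \dot\delta_k=A_k\delta_k+F_kf_k,\qquad\delta_k(0)=0. \tag{4}
$$
Falsifying the sensor or the incoming links of node $k$ is also a broadcast attack on $k$.

Let $v$ collect all $v_j$ and $v_{jk}$. The size of the uncertainty is
$$
d_T=\Big(|x_0|^2+\sum_j|\xi_j|^2+\|w\|_T^2+\|v\|_T^2\Big)^{1/2}.
$$
It does not include the attack. The bounded disturbance matrices of [2] can be absorbed into $w$ and $v$, so our sufficiency results apply to that model too.

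Gains are *stabilizing* if they are bounded and measurable and the system for the errors $e_j=x-\hat x_j$ is uniformly exponentially stable without attacks or disturbances. As in [2], the network has already been designed, so we consider only stabilizing gains. Its *nominal level* is the least $\gamma_0$ such that $\|(e_j)_j\|_T\le\gamma_0d_T$ in all attack-free runs.

The graph has an edge from $k$ to $j$ when $k\in\mathbf N_j$. For $S\subset\mathbf V$, let $\partial S=\bigcup_{j\in S}\mathbf N_j\setminus S$. For $i\notin M$, let $R_i(M)$ consist of $i$ and all nodes with a path to $i$ that avoids $M$. Then
$$
\partial R_i(M)\subset M,\qquad R_i(\partial S)\subset S\quad\text{if }i\in S. \tag{5}
$$

## III. Problem Formulation

Fix an intact node $i$ and a nonempty family $\mathcal M$ of subsets of $\mathbf V\setminus\{i\}$. The attacked set is an unknown member of $\mathcal M$.

Node $i$ **detects** $\mathcal M$ if, for all such attacks and all $T$,
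$$
\|x-\hat x_i\|_T\le c\,(\|\bar\zeta_i\|_T+d_T). \tag{6}
$$
Without an attack, stability gives $\|\bar\zeta_i\|_T\le c\,d_T$. So under $L_2$ disturbances the innovation is square integrable when there is no attack. By (6), it fails to be so whenever an attack makes $e_i\notin L_2$.

Node $i$ **corrects** $\mathcal M$ if some causal function $\check x_i$ of its data satisfies, for all such attacks and all $T$,
$$
\|x-\check x_i\|_T\le c\,d_T. \tag{7}
$$
The signal $\check x_i$ is not transmitted.

Both tasks reduce to rejecting attacks on a known set. Say that node $i$ *decouples* $M$ if some causal function $z_M$ of its data satisfies $\|x-z_M\|_T\le c\,d_T$ for all attacks on $M$.

**Lemma 1.** *If node $i$ decouples every $M\in\mathcal M$, it detects $\mathcal M$. If it decouples $M\cup M'$ for all $M,M'\in\mathcal M$, it corrects $\mathcal M$ with the coordinatewise rule*
$$
\check x_i(t)=\min_{M\in\mathcal M}\ \max_{M'\in\mathcal M}\ z_{M\cup M'}(t). \tag{8}
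$$

*Proof.* Consider a run under an attack on $M$. The signal $\hat x_i$ is itself a plant trajectory, with initial state $\xi_i$ and disturbance $G_i\bar\zeta_i$. Let $\tilde x_j$ be the estimates that the attack-free network produces for this trajectory, with $v=0$ and all observers started at $\xi_i$. Stability gives $\|\tilde x_j-\hat x_i\|_T\le c\|\bar\zeta_i\|_T$.

Now add to this auxiliary run the noises
$$
v_i=\zeta_i,\qquad v_{ik}=\zeta_{ik}+W_{ik}(\hat x_i-\tilde x_k),\qquad v_{ji}=W_{ji}(\tilde x_i-\hat x_i).
$$
Node $i$ then receives exactly the data of the original run, and every other node $j$ keeps the state $\tilde x_j$. Hence the same output $z_M$ satisfies both
$$
\|x-z_M\|_T\le c\,d_T,\qquad \|\hat x_i-z_M\|_T\le c\,(|\xi_i|+\|\bar\zeta_i\|_T).
$$
This proves (6).

For the second claim, let $M_*$ be the attacked set. In each coordinate, (8) lies between $\min_M z_{M\cup M_*}$ and $\max_{M'}z_{M_*\cup M'}$. Every signal in these two expressions is within $c\,d_T$ of $x$ in norm. ∎

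A *blind run* for $M$ is a run under an attack on $M$ with $w=0$, $v=0$, $\xi_i=0$, $\bar y_i\equiv0$ and $x\notin L_2$.

**Lemma 2.** *If there is a blind run for $M$, node $i$ detects no family containing $M$. It corrects no family containing sets $M_1,M_2$ with $M_1\cup M_2=M$.*

*Proof.* In a blind run $\hat x_i=0$, $\bar\zeta_i=0$ and $d_T$ is constant, so (6) fails. By linearity, the run is the difference of a run attacked on $M_1$ and a run attacked on $M_2$, both with constant $d_T$. They give node $i$ the same data, so (7) cannot hold for both. ∎

The next obstruction applies to every architecture. For $S\subset\mathbf V$ put $\Sigma_S=\sum_{j\in S}C_j'C_j$. Call $S$ *informative* if the solution of
$$
\dot Y=AY+YA'-Y\Sigma_SY+I,\qquad Y(0)=I, \tag{9}
$$
is bounded on $[0,\infty)$. For constant matrices, this is the usual detectability of the plant from the sensors in $S$. The inverse $X=Y^{-1}$ satisfies
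$$
\dot X=-A'X-XA-X^2+\Sigma_S. \tag{10}
$$
It is always bounded, since the term $-X^2$ dominates at its largest eigenvalue when that eigenvalue is large.

A *scheme* consists of deterministic causal node systems with fixed initial states and messages of any dimension. We assume that interconnections of copies of these systems are well posed. For a scheme, the $\xi_j$ are omitted from $d_T$, and correction means (7). Detection means (6) with $\bar\zeta_i$ replaced by any alarm signal whose attack-free norm is at most $c\,d_T$.

**Proposition 1.** *If some scheme detects $\mathcal M$ at node $i$, then $R_i(M)$ is informative for all $M\in\mathcal M$. If some scheme corrects $\mathcal M$, then $R_i(M\cup M')$ is informative for all $M,M'\in\mathcal M$.*

*Proof.* We adapt the replay argument of [5]. For correction, take $M_1=M$ and $M_2=M'\setminus M$. For detection, take $M_1=M$ and $M_2=\emptyset$. Put $R=R_i(M_1\cup M_2)$.

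In run 1, $x$ is any plant trajectory, $v_j=-C_jx$ for $j\in R$, the other noises vanish, and $M_1$ is attacked. In run 2, the state and all disturbances vanish, and $M_2$ is attacked. Each attacked node sends what it sends in the other run, where it is intact. These are broadcast attacks if the scheme broadcasts.

By (5), the nodes of $R$ receive the same external inputs in both runs. In run 2, $d_T=0$, so the estimate at node $i$ is zero, as is the alarm in the case of detection. Run 1 then gives
$$
\|x\|_T^2\le c\,J_T,\qquad J_T=|x_0|^2+\|w\|_T^2+\int_0^Tx'\Sigma_Rx\,dt.
$$
Integrating $\frac{d}{dt}|x|^2$ yields $|x(T)|^2\le c\,J_T$.

Let $X$ solve (10) with $S=R$, and choose the trajectory with $w=Xx$ and any prescribed $x(T)$. Along it, $\frac d{dt}x'Xx=|w|^2+x'\Sigma_Rx$. Hence $x(T)'X(T)x(T)=J_T$, and so $Y(T)\le cI$. ∎

## IV. Design of Attack Detectors: Constant Gains

In this section $A$ and $C_j$ are constant, all $W_{jk}$ equal one $p\times n$ matrix $W$ of rank $p$, and all attacks are broadcast attacks. Let $\mathcal M_m$ be the family of subsets of $\mathbf V\setminus\{i\}$ with at most $m$ elements. For $\operatorname{Re}\lambda\ge0$ define
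$$
\mathcal U_j(\lambda)=\{u\in\mathbf C^n: Au=\lambda u,\ C_ju=0\},\qquad
\mathcal X_\lambda(S)=\bigcap_{j\in S}W\mathcal U_j(\lambda).
$$
Similar subspaces occur in the attack-free analysis of [15]. The cut condition at node $i$ is
$$
(\mathrm C_r):\qquad \mathcal X_\lambda(S)=\{0\}\quad\text{whenever }\operatorname{Re}\lambda\ge0,\ i\in S,\ |\partial S|\le r.
$$

We need the following form of the rank formula of [11].

**Lemma 3.** *Let $T_j:\mathcal Z\to\mathbf C^n$ and $\mathbf C_j:\mathcal Z\to\mathbf C^{p_j}$ be linear maps on a finite-dimensional space, indexed by a finite set $J$. For $S\subset J$ put $\mathcal Z_S=\bigcap_{j\in S}(\ker T_j\cap\ker\mathbf C_j)$. For generic real matrices $G_j$,*
$$
\dim\bigcap_{j\in J}\ker(T_j+G_j\mathbf C_j)=\max_{S\subset J}\big(\dim\mathcal Z_S-n|J\setminus S|\big).
$$

*Proof.* Rank is generically maximal, and a nonzero complex polynomial cannot vanish at all real points. It therefore suffices to minimize the left side over complex $G_j$.

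For one index, $T+G\mathbf C$ ranges over all linear maps that agree with $T$ on $\ker\mathbf C$. The least dimension of its kernel is
$$
\max\{\dim(\ker T\cap\ker\mathbf C),\ \dim\mathcal Z-n\}.
$$
For several indices, fix $l\in J$. By induction, the formula for $J\setminus\{l\}$ holds generically both on $\mathcal Z$ and on $\mathcal Z_{\{l\}}$. Apply the one-index formula to $l$ on the common kernel of the other maps. Its two terms give the maxima over sets containing $l$ and not containing $l$. ∎

**Theorem 1.** *Under the assumptions of this section, suppose that constant stabilizing gains exist.*

1. *For any gains, constant or not, node $i$ detects $\mathcal M_m$ only if $(\mathrm C_m)$ holds, and corrects $\mathcal M_m$ only if $(\mathrm C_{2m})$ holds.*
2. *For generic constant stabilizing gains, both conditions are also sufficient, simultaneously for all $i$ and $m$.*
3. *If $(A,W)$ is detectable, $(\mathrm C_r)$ holds if and only if $R_i(M)$ is informative for every $M\in\mathcal M_r$. In that case, if any scheme detects or corrects $\mathcal M_m$ at node $i$, so does the generic network (2).*

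*Proof.* **Step 1: necessity.** Let $i\in S$ and $0\ne\mu\in\mathcal X_\lambda(S)$. Write $\mu=Wu_j$ with $u_j\in\mathcal U_j(\lambda)$ for $j\in S$. Take
$$
x=e^{\lambda t}u_i,\qquad \hat x_j=e^{\lambda t}(u_i-u_j),\quad j\in S,
$$
and let the nodes in $\partial S$ broadcast zero. All messages received in $S$ vanish, as do all innovations in $S$. Thus (2) holds on $S$ for any gains. The real or imaginary part is a blind run for $\partial S$, and Lemma 2 proves part 1.

**Step 2: consequences of stability.** Step 1 with $\partial S=\emptyset$ shows that $(\mathrm C_0)$ holds at every node.

Also, $W$ is injective on each $\mathcal U_j(\lambda)$. Indeed, if $u\in\mathcal U_j(\lambda)$ and $Wu=0$, then $e_j=e^{\lambda t}u$, with all other errors zero, solves the attack-free error equations. Stability forces $u=0$.

If $\mathbf N_j=\emptyset$, these two facts give $\mathcal U_j(\lambda)=\{0\}$. Let $\Lambda$ consist of $0$ and the eigenvalues of $A$ with $\operatorname{Re}\lambda\ge0$. The one-index case of Lemma 3 now shows that, generically,
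$$
\lambda I-A_j\ \text{ is invertible for all }j\text{ and all }\lambda\in\Lambda. \tag{11}
$$

**Step 3: the rank of the attack channel.** Assume $(\mathrm C_r)$ and fix $M\in\mathcal M_r$. By Lemma 1, part 2 follows if node $i$ decouples $M$. Its inputs have the form
$$
\bar y_i=P(s)x+Q(s)a+\vartheta,\qquad\|\vartheta\|_T\le c\,d_T, \tag{12}
$$
where $a=(a_k)_{k\in M}$ and $P,Q$ are stable and proper.

Let $\kappa$ be the largest number of paths from $M$ to $i$ that share only the node $i$. By Menger's theorem, some set $B\not\ni i$ of $\kappa$ nodes meets every path from $M$ to $i$. The nodes of $R_i(B)$ are intact and receive outside messages only from $B$. So $Q$ factors through at most $\kappa$ broadcasts, and its normal rank is at most $p\kappa$.

Let $M_0\subset M$ be the starting nodes of $\kappa$ such paths, and let $Q_0$ be the corresponding columns of $Q$. We claim that, generically, for every $\lambda\in\Lambda$,
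$$
Au=\lambda u,\quad P(\lambda)u+Q_0(\lambda)a=0\quad\Longrightarrow\quad u=0,\ a=0. \tag{13}
$$

Consider the solution of the network proportional to $e^{\lambda t}$, with plant amplitude $u$ and attack amplitude $a$ on $M_0$. We use the same letters for signals and their amplitudes. The hypothesis of (13) says $\bar y_i=0$. By (11), $\hat x_i=0$, and so $\bar\zeta_i=0$.

Put $H=\mathbf V\setminus M_0$ and introduce the unknown
$$
z=\big((e_j)_{j\in H},(\mu_k)_{k\in M_0}\big),\qquad \mu_k=Wu-(W\hat x_k+a_k).
$$
For $j\in H$, write $\mu_j=We_j$ and
$$
T_jz=(\lambda I-A)e_j,\qquad \mathbf C_jz=\big(C_je_j,\ (We_j-\mu_k)_{k\in\mathbf N_j}\big).
$$
Then $\mathbf C_jz=\bar\zeta_j$, and
$$
T_iz=0,\quad\mathbf C_iz=0,\qquad (T_j+G_j\mathbf C_j)z=0\quad(j\in H\setminus\{i\}). \tag{14}
$$
If $z=0$, then $u=e_i=0$ and all broadcasts vanish. By (11), every $\hat x_k$ vanishes, and hence $a=0$. So it suffices to show that (14) generically has only the zero solution.

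**Step 4: a dimension count.** Apply Lemma 3 on $\ker T_i\cap\ker\mathbf C_i$. We must prove
$$
\dim\mathcal Z_S\le n|H\setminus S|\qquad\text{whenever }i\in S\subset H. \tag{15}
$$
Here $\mathcal Z_S$ is defined by $e_j\in\mathcal U_j(\lambda)$ and $\mu_k=\mu_j$, for all $j\in S$ and $k\in\mathbf N_j$.

Form an undirected graph on $S\cup\partial S$ by joining each $j\in S$ to its neighbours $\mathbf N_j$. Let $S_1,\dots,S_q$ be the intersections of its components with $S$, with $i\in S_1$. The sets $\partial S_l$ partition $\partial S$.

On the $l$th component, $\mu$ is constant, with an arbitrary value in $\mathcal X_\lambda(S_l)$. By Step 2, these values determine the $e_j$ for $j\in S$. The variables attached to nodes outside $S$ have total dimension $n|H\setminus S|+p\kappa$. Prescribing $\mu_k$ on $\partial S$ imposes $p|\partial S|$ independent conditions on them, because $W$ has rank $p$. Therefore
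$$
\dim\mathcal Z_S=n|H\setminus S|+p\kappa-\sum_{l=1}^q\big(p|\partial S_l|-\dim\mathcal X_\lambda(S_l)\big). \tag{16}
$$

Every summand is nonnegative. For $\partial S_l\neq\emptyset$ this follows from $\dim\mathcal X_\lambda(S_l)\le p$, and for $\partial S_l=\emptyset$ from $(\mathrm C_0)$.

The first summand is at least $p\kappa$. Indeed, the $\kappa$ paths start outside $S_1$ and end in it, so $|\partial S_1|\ge\kappa$. If $|\partial S_1|=\kappa\le r$, then $(\mathrm C_r)$ gives $\mathcal X_\lambda(S_1)=\{0\}$. Otherwise the summand is at least $p(\kappa+1)-p$.

This proves (15) and (13). There are finitely many triples $(i,M,\lambda)$, so one polynomial excludes all exceptional gains.

**Step 5: the filter.** By (13) and Step 3, both $Q(\lambda)$ and $Q(s)$ have rank $p\kappa$, and $\operatorname{im}Q(\lambda)=\operatorname{im}Q_0(\lambda)$.

The Smith form gives a real polynomial basis of the left null space of $Q$ with full row rank at every point. Dividing it by a power of $s+1$ gives a stable proper matrix $D(s)$ with
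$$
DQ=0,\qquad\ker D(\lambda)=\operatorname{im}Q(\lambda)\quad(\lambda\in\Lambda).
$$
The signal $D\bar y_i=DPx+D\vartheta$ does not depend on the attack.

Connect the plant in series with a stable realization of $DP$. An eigenvector of this system with $\operatorname{Re}\lambda\ge0$ has a nonzero plant component $u$ with $Au=\lambda u$. Its output is $D(\lambda)P(\lambda)u$, which is nonzero by (13). The series system is therefore detectable.

A Luenberger observer for it, driven by $D\bar y_i$, has a stable error system excited only by $x_0$, $w$ and $D\vartheta$. Its estimate of $x$ is the required $z_M$. This proves part 2.

Finally, if $(A,W)$ is detectable, $W$ is injective on $\ker(\lambda I-A)$. Then $\mathcal X_\lambda(S)=W\bigcap_{j\in S}\mathcal U_j(\lambda)$. Part 3 follows from the Hautus test, (5) and Proposition 1. ∎

The problem in [2] was to track the attack inputs. A single intact node can do this for the whole network.

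**Corollary 1.** *In Theorem 1, let $W=I$ and let $(\mathrm C_{2m})$ hold at node $i$. Suppose that every $M\in\mathcal M_{2m}$ is joined to $i$ by $|M|$ paths that share only $i$. Consider attacks (4) on at most $m$ unknown nodes, where the $F_k$ are known, constant and of full column rank. For generic constant stabilizing gains, node $i$ can causally compute signals $\varphi_k$, $k\ne i$, with*
$$
\|\varphi_k-f_k\|_T\le c\,(d_T+\|\nu\|_T),\qquad \nu=\frac{s}{s+1}f.
$$
*Here $f_k=0$ at intact nodes. In particular, $\varphi_k-f_k\in L_2$ if the disturbances are in $L_2$ and $f$ is a constant plus an $L_2$ signal.*

*Proof.* For $M\in\mathcal M_{2m}$, (12) becomes $\bar y_i=Px+\tilde Qf+\vartheta$, where
$$
\tilde Q=Q\operatorname{diag}\big((sI-A_k)^{-1}F_k\big).
$$
This is a transfer matrix of the stable network, so it is stable. By (11) and (13) with $\lambda=0$ and $M_0=M$, the matrix $\tilde Q(0)$ has a left inverse $E$.

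Put $\varphi^M=E(\bar y_i-Pz_M)$, with zero entries for nodes outside $M$. If $M$ contains the attacked set, then $\varphi^M-f$ equals $(E\tilde Q-I)f$ plus a term of norm at most $c\,d_T$. The matrix $(E\tilde Q(s)-I)(s+1)/s$ is stable and proper, so $\varphi^M$ obeys the required bound. Now apply rule (8) to the signals $\varphi^M$. ∎

*Remark 1.* Detection needs no centralized setup. Starting from any constant stabilizing gains, each node may independently add a sufficiently small random perturbation with a density. Part 2 then holds with probability one.

The perturbation can be needed. Let $A=0$ and $n=W=1$. Suppose nodes 1 and 2 measure $x$, nodes 3 and 4 listen to both, and node 5 listens to 3 and 4. Condition $(\mathrm C_1)$ holds at node 5. But with equal gains and $x\equiv1$, node 1 creates a blind run by broadcasting $-1$.

*Remark 2.* Suppose $(A,W)$ is detectable and the eigenvalues with $\operatorname{Re}\lambda\ge0$ are geometrically simple. By Menger's theorem, $(\mathrm C_r)$ asks that node $i$ either senses each such mode or has $r+1$ disjoint paths from nodes that do. Thus any $(2m+1)$-connected graph with $2m+1$ sensing nodes per mode satisfies $(\mathrm C_{2m})$. This remains true when no node has two sensing neighbours, in which case the strong robustness used in [5] fails.

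## V. Design of Attack Detectors: Scheduled Gains

We now allow all attacks (3) and any family $\mathcal M$. Constant gains are then insufficient.

For example, let $A=0$, let nodes 1 and 2 measure a scalar $x$, and take the edges $1\to3$, $2\to3$, $3\to4$. Let $i=4$ and $\mathcal M=\{\{1\},\{2\}\}$. Stability requires, say, $K_{31}\ne0$. With $x\equiv1$, node 1 holds $\hat x_3$ at zero by sending $-K_{32}/K_{31}$. This is a blind run, although $R_4(M)$ is informative for both $M\in\mathcal M$.

We consider two cases, and define in each when a set $M\not\ni i$ is *removable* at node $i$. Write $R=R_i(M)$.

**Case (a).** The matrices $A,C_j$ are constant and the $W_{jk}\ne0$ are arbitrary. Let $\mathcal V$ be the space of tuples $(e_j)_{j\in R}$ such that
$$
C_je^{At}e_j\equiv0,\qquad W_{jk}e^{At}(e_j-e_k)\equiv0\qquad(j\in R,\ k\in\mathbf N_j\cap R).
$$
The set $M$ is removable if $e^{At}e_i\to0$ for every tuple in $\mathcal V$.

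**Case (b).** The matrix $A(t)$ is bounded and measurable, the $C_j(t)$ are bounded and uniformly continuous, and all $W_{jk}=I$. The set $M$ is removable if $R$ is informative.

Fix a period $h\le1$ and a fraction $\delta\in(0,1)$. We change the gains only in the *windows* $[\ell h,\ell h+\delta h]$, $\ell=0,1,\dots$, and keep them bounded independently of $h$ and $\delta$.

**Lemma 4.** *For small $\delta$, the changed gains are stabilizing and the nominal level is at most $\gamma_0+O(\sqrt\delta)$, uniformly in $h$.*

*Proof.* Let $\chi$ be the indicator of the windows. The new attack-free error system is the old one with an added input $\chi g$, where $|g|\le c(|e|+|v|)$. The old transition matrix is bounded by $ce^{-\alpha(t-\tau)}$ for some $\alpha>0$.

The windows occupy at most $3\delta$ of any unit interval, so $\int_0^te^{-\alpha(t-\tau)}\chi(\tau)\,d\tau\le c\delta$. By the Cauchy–Schwarz inequality, the response to $\chi g$ has norm at most $c\sqrt\delta\,\|g\|_T$. Hence
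$$
\|e\|_T\le\gamma_0d_T+c\sqrt\delta\,(\|e\|_T+d_T),
$$
which gives the bound on the level.

The same estimate from any initial time $t_0$, with exponential weights and no disturbances, gives $\int_{t_0}^\infty e^{\alpha(t-t_0)}|e|^2dt\le c|e(t_0)|^2$. Since the coefficients are bounded, this implies uniform exponential stability. ∎

**Theorem 2.** *Assume case (a) or case (b). Let stabilizing gains and $\epsilon>0$ be given. There are stabilizing gains that agree with the given ones outside a periodic set of density at most $\epsilon$, and that raise the nominal level by at most $\epsilon$. With these gains, for every node $i$ and every family $\mathcal M$:*

1. *node $i$ detects $\mathcal M$ if and only if every $M\in\mathcal M$ is removable;*
2. *node $i$ corrects $\mathcal M$ if and only if $M\cup M'$ is removable for all $M,M'\in\mathcal M$.*

*The conditions are necessary for all gains in case (a), and for all schemes in case (b).*

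*Proof.* In case (b), necessity is Proposition 1. In case (a), suppose some tuple in $\mathcal V$ has $e^{At}e_i\not\to0$. Take $x=e^{At}e_i$ and $\hat x_j=e^{At}(e_i-e_j)$ for $j\in R$. Let each $k\in M$ send $W_{jk}\hat x_j$ to $j\in R$. All innovations in $R$ vanish, so this is a blind run, and Lemma 2 applies.

For sufficiency, fix $\delta\le\epsilon$ small enough for Lemma 4. By Lemma 1, it remains to choose the gains in the windows so that every node decouples every removable set. Below, *noise* means a term bounded by a constant times the $L_2$ norm of $(w,v)$ over the current period. This constant may depend on $h$ and $\delta$.

**Case (a).** Take $h=1$ and divide the window into equal slots, one for each pair $(i,M)$. In that slot set $K_{jk}=0$ for $k\in M$. By (5), the errors $e=(e_j)_{j\in R}$ then obey an equation that does not contain the attack. Without disturbances it is
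$$
\dot e=\Big(\mathbf A-\sum_{j\in R}E_jG_j\mathbf C_j\Big)e,\qquad\mathbf A=I\otimes A. \tag{17}
$$
Here $E_j$ embeds the $j$th block, $\mathbf C_je$ lists the innovations of node $j$ from its sensor and from $R$, and $G_j$ is restricted to these. Node $i$ observes $\mathbf C_ie$. The space $\mathcal V$ is the largest $\mathbf A$-invariant subspace annihilated by all $\mathbf C_j$.

Consider piecewise constant gains of norm at most 1 on an initial part of the slot, strictly shorter than the slot. Let $\mathcal N$ be the space of final states of those solutions of (17) with $\mathbf C_ie\equiv0$. It contains $\mathcal V$. Choose the interval and the gains to minimize $\dim\mathcal N$.

Appending further short pieces cannot lower this dimension. Hence
$$
\mathbf C_i\,e^{\mathbf A_qt_q}\cdots e^{\mathbf A_1t_1}\mathcal N=\{0\}
$$
for all small $t_l>0$ and all matrices $\mathbf A_l$ of the form appearing in (17), with gains of norm at most 1. Differentiating shows that $\mathbf C_i$ annihilates the smallest subspace $\mathcal N'\supset\mathcal N$ invariant under all these matrices. This subspace is invariant under $\mathbf A$ and under every $E_jG\mathbf C_j$.

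Suppose $\mathbf C_j\mathcal N'\ne\{0\}$ for some $j$. Then $\operatorname{im}E_j\subset\mathcal N'$, since $G$ is arbitrary. If $l$ follows $j$ on a path to $i$ in $R$, then $W_{lj}\neq0$ gives $\mathbf C_l\mathcal N'\ne\{0\}$. Following the path to $i$ gives a contradiction. Thus $\mathcal N'\subset\mathcal V$, and $\mathcal N=\mathcal V$.

Let $\mathcal V_i=\{e_i:e\in\mathcal V\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal V_i^\perp$. We have shown that $\Pi e_i$, at the end of the chosen interval, is a linear function of the observed output of (17). Use the same gains in every period. Since node $i$ knows $\hat x_i$, it obtains once per period a reading $\psi=\Pi x+\text{noise}$.

Let $z(0)=0$ and $\dot z=Az$, and reset $z$ to $(I-\Pi)z+\psi$ at each reading. The transition matrix of $x-z$ over one period is $(I-\Pi)e^{Ah}$. Its range lies in the $A$-invariant space $\mathcal V_i$, on which it equals $e^{Ah}$. If $M$ is removable, this matrix has spectral radius less than one. Hence $\|x-z\|_T\le c\,d_T$.

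**Case (b).** Divide the window into equal slots of length $3\theta$, one for each directed path $(j_0,\dots,j_q)$ of distinct nodes, including $q=0$. In that slot, the nodes on the path use the following gains:

- for $l\ge1$, node $j_l$ uses $K_{j_lj_{l-1}}=I$;
- node $j_0$ uses $L_{j_0}=C_{j_0}'$ during the middle third $[t_1,t_2]$;
- all their other gains are zero.

Suppose the path avoids $M$ and ends at $j_q=i$. Let $\Phi$ be the transition matrix of $A$, and put $b_l(t)=\Phi(t_1,t)\hat x_{j_l}(t)$. During the first third,
$$
\dot b_0=0,\qquad\dot b_l+b_l=b_{l-1}+\Phi(t_1,t)v_{j_lj_{l-1}}.
$$
Choose a smooth scalar function $\phi$ with integral 1, compactly supported inside that third, and use its translates in every period. Put $\phi_l=(1-d/dt)^l\phi$. Integration by parts gives $\int\phi_lb_l=\int\phi_{l-1}b_{l-1}+\text{noise}$. Hence
$$
\int\phi_qb_q\,dt=\hat x_{j_0}(t_1)+\text{noise}.
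$$
Node $i$ can compute the left side. The identity holds whatever the attack did before the slot. In the same way, the last third gives $\hat x_{j_0}(t_2)$ up to noise.

Let $\Psi$ be the transition matrix of $A-C_{j_0}'C_{j_0}$. On the middle third, $e_{j_0}(t_2)=\Psi(t_2,t_1)e_{j_0}(t_1)+\text{noise}$. Therefore
$$
\hat x_{j_0}(t_2)-\Psi(t_2,t_1)\hat x_{j_0}(t_1)=\big(\Phi(t_2,t_1)-\Psi(t_2,t_1)\big)x(t_1)+\text{noise},
$$
where
$$
\Phi(t_2,t_1)-\Psi(t_2,t_1)=\int_{t_1}^{t_2}\Phi(t_2,t)\,C_{j_0}'(t)C_{j_0}(t)\,\Psi(t,t_1)\,dt.
$$
Divide by $\theta$, substitute $x(t_1)=\Phi(t_1,\ell h)x(\ell h)+\text{noise}$, and sum over $j_0\in R$, using for each node one path that avoids $M$. By time $(\ell+1)h$, node $i$ has a reading
$$
\psi_\ell=S_\ell\,x(\ell h)+\eta_\ell,
$$
where $\eta_\ell$ is noise and $S_\ell$ is known. By boundedness and uniform continuity,
$$
\|S_\ell-\Sigma_R(t)\|\le\omega(h)\quad\text{for }t\in[\ell h,(\ell+2)h], \tag{18}
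$$
where $\omega(h)\to0$ as $h\to0$, uniformly in $\ell$.

Let $R$ be informative and let $Y$ solve (9) with $S=R$. Both $Y$ and $X=Y^{-1}$ are bounded. By (10), along $\dot\varepsilon=(A-Y\Sigma_R)\varepsilon$ we have $\frac d{dt}\varepsilon'X\varepsilon\le-|X\varepsilon|^2$. So this system is uniformly exponentially stable.

Set $z=0$ on $[0,h]$, and then
$$
\dot z=Az+Y(t)\big(\psi_\ell-S_\ell z(\ell h)\big),\qquad t\in[(\ell+1)h,(\ell+2)h).
$$
The error $\varepsilon=x-z$ satisfies $\dot\varepsilon=(A-Y\Sigma_R)\varepsilon+w+Y(g-\eta)$. On the interval just displayed,
$$
\eta=\eta_\ell,\qquad g=\Sigma_R(t)\varepsilon(t)-S_\ell\,\varepsilon(\ell h).
$$
On $[0,h)$ we take $\eta=0$ and $g=\Sigma_Rx$. Stability and (18) give
$$
\|\varepsilon\|_T+\|\dot\varepsilon\|_T\le c\,(d_T+\|g\|_T+\|\eta\|_T),
$$
$$
\|g\|_T\le\omega(h)\|\varepsilon\|_T+c\,h\|\dot\varepsilon\|_T+c\,d_T,
$$
with $c$ independent of $h$. The second bound uses $|\varepsilon(t)-\varepsilon(\ell h)|\le\int_{\ell h}^t|\dot\varepsilon|$.

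Fix $h$ so small that the terms in $\varepsilon$ and $\dot\varepsilon$ can be absorbed on the left, for all of the finitely many removable pairs $(i,M)$. For this $h$, $\|\eta\|_T\le c\,d_T$. Hence $\|x-z\|_T\le c\,d_T$. ∎

*Remark 3.* Case (b) keeps the two-step structure of [2]. The order of the slots is fixed from the graph alone, and each node forms its slot gains from its own sensor matrix. Only the choice of $h$ and $\delta$ uses global information. Bounded Riccati solutions are a sufficient condition in [2], whereas boundedness in (9) is necessary as well. The schedule does not depend on $\mathcal M$, so it covers both the globally and the locally bounded adversaries of [5].

*Remark 4.* The theorems are existence results, and we give no bound on the constants in (6) and (7). The detector needs no model beyond the one in (2). The correcting filters need exact models of the nodes upstream, and (8) uses one filter for each union $M\cup M'$. Theorem 2 also needs a common clock, and its number of slots can be exponential in $N$.

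## VI. Conclusion

For time-invariant plants with a common message matrix and at most $m$ broadcasting attackers, generic constant gains let each node detect and correct misappropriation whenever any gains do. If $(A,W)$ is detectable, additional communication cannot increase the number of attackers tolerated. Brief scheduled changes of the gains give exact conditions for general Byzantine attacks, in the time-invariant and time-varying cases of Theorem 2. Two problems remain open: finding gains with good constants, and treating time-varying plants with partial messages.
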